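# Optimal cross-predictability bounds for statistical query algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the best weak-learning bounds that cross-predictability and its $L_1$ version imply for statistical queries with adversarial or Gaussian noise. The matching examples need a noise level below $1/4$ and a number of queries at least logarithmic in its inverse. In particular, Boix-Adserà's lower bounds on the average-case statistical dimension can be squared, and this is optimal. For noisy mini-batch averages we find the exact exponent of the best query lower bound, when the batch size is subpolynomial in the inverse cross-predictability and the query dimension is superlogarithmic in it. The lower bounds apply to clipped noisy gradient descent. The matching learners are general query algorithms.

## 1 Introduction

### 1.1 Statistical queries and cross-predictability

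**Weak learning** A problem $(P_F,P_X)$ consists of a distribution $P_X$ on a finite set $\mathcal X$ and a distribution $P_F$ on functions $F:\mathcal X\to\{-1,1\}$. Write $\langle F,G\rangle=\mathbb E_{X\sim P_X}F(X)G(X)$. An algorithm with oracle access to $F\sim P_F$ outputs $\hat F:\mathcal X\to\{-1,1\}$, and its *advantage* is

$$\mathbb P[\hat F(X)=F(X)]-\tfrac12=\tfrac12\mathbb E\langle F,\hat F\rangle .$$

**Oracles** Let $D_F$ be the law of $(X,F(X))$ on $\mathcal Z=\mathcal X\times\{-1,1\}$. In the statistical query (SQ) model of Kearns [12], the algorithm adaptively submits functions $\phi:\mathcal Z\to[-1,1]$ and receives approximations to $D_F[\phi]=\mathbb E_{z\sim D_F}\phi(z)$. The oracle $\mathcal O^{adv,\tau}$ makes an adversarial error of size at most $\tau$. The oracle $\mathcal O^{stat,s}$ adds independent $N(0,s^2)$ noise. We count queries and do not restrict computation.

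**Cross-predictability** For independent $F,F'\sim P_F$ and $q\in\{1,2\}$, let

$$\Pi_q=\mathbb E|\langle F,F'\rangle|^q .$$

Abbe and Sandon [4] introduced the cross-predictability $\Pi=\Pi_2$ to prove limitations on gradient descent. Boix-Adserà [5] introduced $\Pi_1$, and used both quantities to bound the advantage of SQ algorithms and the average-case statistical dimension (ASD). That report ends by asking whether its statistical-noise bounds can be improved, and compares them with its stronger adversarial-noise bounds.

### 1.2 How much does low cross-predictability imply?

The table gives the largest advantage that $n$ queries can achieve on a problem with $\Pi_q\le\pi$. Entries are up to absolute constants and are truncated at 1.

| | $\mathcal O^{adv,\tau}$ | $\mathcal O^{stat,s}$ |
|---|---|---|
| $\Pi\le\pi$ | $\pi^{1/4}+\sqrt{n\pi}/\tau^2$ | $\pi^{1/4}+n\sqrt\pi/s^2$ |
| $\Pi_1\le\pi$ | $\sqrt{n\pi}/\tau$ | $\sqrt{n\pi}/s$ |

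The upper bounds hold for all $n\ge1$ and $\tau,s\le1$. They are attained when the noise level is below $1/4$ and $n\ge C\ln(1/\tau)$, respectively $n\ge C\ln(1/s)$. Throughout, $C$ denotes an absolute constant. We compare with earlier work in three settings.

1. **Adversarial noise** Theorems 2.7 and 2.8 of [5] give $ASD\ge\tau^q/\sqrt{\Pi_q}$. We prove $ASD\ge\tau^{2q}/(3\Pi_q)$, and we replace $n$ by $\sqrt n$ in the weak-learning bound of [5, Theorem 3.4].

   The usual correlation argument [13, 8], including its versions for moments of the correlation [5, 6], bounds the mass that one query separates and multiplies by $n$. The gain here comes from charging all the queries to the same moment.

2. **Statistical noise** Theorem 3.5 of [5] bounds the advantage by $O(n\Pi^{1/12}/s^{2/3})$ and by $O(n\Pi_1^{1/4}/\sqrt s)$. For gradient descent, Abbe and Boix-Adserà [1] later sharpened [4] using a quantity called alignment, which is at most $\sqrt\Pi$. In our notation, their argument gives advantage $O(\Pi^{1/4}+\sqrt n\,\Pi^{1/4}/s)$.

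   This already shows that constant advantage needs $\Omega(s^2/\sqrt\Pi)$ queries when $\Pi$ is small. We square the second term, prove the $\Pi_1$ bound, and show that both are optimal. At a fixed noise level, the best query lower bound in terms of $\Pi$ is therefore of order $\Pi^{-1/2}$ for statistical noise and $\Pi^{-1}$ for adversarial noise.

3. **Mini-batches** Suppose a query has $p$ coordinates and is averaged over $m$ fresh samples before the Gaussian noise is added. Let $c=p/(2m^2s^2)$. In terms of these parameters, [4] bounds the advantage of $n$ gradient steps by $(n\sqrt p/s)(1/m+\Pi)^{1/4}$, which is vacuous for $c\ge1/2$. (Single-sample SGD with heavier noise is treated separately in [4], and bounded adversarial gradient errors are treated in [3].)

   We remove the $1/m$ term when $c\le1$. For $c\sim\kappa\ln(1/\pi)$ with $\kappa>0$ fixed, we show that the best query lower bound implied by $\Pi\le\pi$ is exactly $\pi^{-\mathcal E(\kappa)+o(1)}$, where

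   $$\mathcal E(\kappa)=\max_{0\le\rho\le1/2}\big(\rho-\rho(1+\rho)\kappa\big)=\begin{cases}\frac12-\frac{3\kappa}4,&\kappa\le\frac12,\\[2pt] \frac{(1-\kappa)^2}{4\kappa},&\frac12\le\kappa\le1,\\[2pt] 0,&\kappa\ge1.\end{cases}\tag{1}$$

   This assumes $m=\pi^{-o(1)}$ and $p/\ln(1/\pi)\to\infty$. The formula resembles the coding exponents of the infinite-bandwidth Gaussian channel [10].

### 1.3 Overview

Sections 2 and 3 prove the upper bounds in the table, and Section 4 constructs the matching examples. Section 5 proves the mini-batch results. Its main step is a moment bound for Gaussian posteriors that holds for every input distribution. Section 6 states the consequences for neural networks.

## 2 Statistical queries with adversarial noise

### 2.1 The lower bound on the ASD can be squared

In this subsection, $P_D$ is any prior on a finite set $\mathcal D$ of distributions on $\mathcal Z$, all absolutely continuous with respect to a reference $D_0$. Set $\hat D=D/D_0-1$ and $\Pi_q=\mathbb E|\langle\hat D,\hat D'\rangle_{D_0}|^q$.

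For a learning problem we always take $D_0=P_X\times\mathrm{Unif}\{-1,1\}$. Then $\hat D_F(x,y)=yF(x)$, so the two definitions of $\Pi_q$ agree.

A query $\phi$ *separates* $D$ if $|D[\phi]-D_0[\phi]|>\tau$. Let $\mathcal D'[\phi]$ be the set of members of $\mathcal D'$ that it separates. As in [5],

$$ASD=\max_{\mathcal D'\subseteq\mathcal D:\,P_D[\mathcal D']>0}\ \min_\phi\frac{P_D[\mathcal D']^2}{P_D[\mathcal D'[\phi]]}.$$

The first lemma is the standard Cauchy–Schwarz step [13, 8, 5].

**Lemma 2.1.** *For every query $\phi$, $\ \mathbb E_D|D[\phi]-D_0[\phi]|\le\Pi_1^{1/2}\le\Pi_q^{1/(2q)}$.*

*Proof.* Let $\epsilon_D$ be the sign of $\langle\phi,\hat D\rangle_{D_0}$. The left side equals $\langle\phi,\mathbb E\epsilon_D\hat D\rangle_{D_0}$, which is at most $\|\mathbb E\epsilon_D\hat D\|_{D_0}\le\Pi_1^{1/2}$. Jensen's inequality gives the second bound. □

Taking $\phi(x,y)=yG(x)$ shows that every fixed $G:\mathcal X\to\{-1,1\}$ satisfies

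$$\mathbb E_F|\langle F,G\rangle|\le\Pi_1^{1/2}\le\Pi^{1/4}.\tag{2}$$

**Lemma 2.2.** *Let $B_1,\dots,B_n\subseteq\mathcal D$ be disjoint. Suppose that for each $i$, one query separates all of $B_i$. Then $\sum_iP_D[B_i]^2\le\Pi_q/\tau^{2q}$.*

*Proof.* Lemma 2.1, applied to $P_D$ conditioned on $B_i$, gives

$$\mathbb E\big[|\langle\hat D,\hat D'\rangle_{D_0}|^q\,1(D,D'\in B_i)\big]\ge\tau^{2q}P_D[B_i]^2 .$$

The events $\{D,D'\in B_i\}$ are disjoint, so we may sum over $i$. □

**Theorem 2.3.** $ASD\ge\tau^{2q}/(3\Pi_q)$.

*Proof.* Assume the ASD is finite. We remove sets $B_1,B_2,\dots$ from $\mathcal D$ until no mass remains. If mass $r_i>0$ remains before step $i$, the definition of the ASD provides a query that separates a set $B_i$ of remaining distributions with mass $r_i-r_{i+1}\ge r_i^2/ASD$. By Lemma 2.2,

$$\frac{\Pi_q}{\tau^{2q}}\ge\frac1{ASD}\sum_i(r_i-r_{i+1})r_i^2\ge\frac1{ASD}\int_0^1r^2\,dr .\qquad\square$$

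### 2.2 Weak learning

**Theorem 2.4.** *There is an oracle $\mathcal O^{adv,\tau}$ against which every $n$-query algorithm has advantage at most $\frac12\big(\Pi_q^{1/(2q)}+\sqrt{n\Pi_q}/\tau^q\big)$.*

*Proof.* The oracle answers $D_0[\phi]$ whenever that is allowed. Fix the algorithm's randomness. Let $\phi_1,\dots,\phi_n$ and $G$ be its queries and output when every answer is $D_0[\phi]$.

Let $B_i$ consist of the targets first separated by $\phi_i$. By Lemma 2.2 and Cauchy–Schwarz, $\bigcup_iB_i$ has mass at most $\sqrt{n\Pi_q}/\tau^q$. On all other targets the output is $G$, and (2) applies. □

## 3 Statistical queries with statistical noise

Let $h(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. Consider any oracle whose answer has a positive density that depends only on the query and the data distribution. Write $h_F(\phi)$ for the value of $h$ between its answers to $\phi$ under $D_F$ and under $D_0$.

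The next lemma is a relative of Hellinger subadditivity for adaptive experiments [9]. It avoids the square root lost in passing to total variation.

**Lemma 3.1.** *Let $\mathcal G$ be a set of targets such that $\mathbb E_F[1(F\in\mathcal G)h_F(\phi)]\le\eta$ for every query $\phi$. Then every $n$-query algorithm has advantage at most*

$$8n\eta+2\Pi_1^{1/2}+\tfrac12\mathbb P[F\notin\mathcal G].$$

*Proof.* Fix the algorithm's randomness and a target $F$. Let $\mathbb E_0$ denote expectation over a run on $D_0$, and put $H_F=\mathbb E_0\sum_{t=1}^nh_F(\phi_t)$. Let $L_t$ be the likelihood ratio of the first $t$ answers under $D_F$ against $D_0$. Let $T$ be the first time that $L_t>4$, or $n$ if there is none.

Under $D_0$, the conditional mean of $\sqrt{L_t}$ given the past is $\sqrt{L_{t-1}}(1-h_F(\phi_t))$. Since also $\mathbb E_0L_T=1$,

$$\mathbb E_0(\sqrt{L_T}-1)^2=2\,\mathbb E_0\sum_{t\le T}\sqrt{L_{t-1}}\,h_F(\phi_t)\le4H_F .$$

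If $L_T>4$ then $L_T\le4(\sqrt{L_T}-1)^2$. So under $D_F$ the event $L_T>4$ has probability at most $16H_F$. Outside this event, $T=n$ and $L_n\le4$. Hence the mean of $\langle F,\hat F\rangle$ in a run on $D_F$ is at most

$$16H_F+4\,\mathbb E_0|\langle F,\hat F\rangle| .$$

Use this for $F\in\mathcal G$, use the bound 1 for other $F$, and average. A run on $D_0$ is independent of $F$, so the hypothesis and (2) finish the proof. □

**Theorem 3.2.** *For every $s>0$, an algorithm making $n\ge1$ queries to $\mathcal O^{stat,s}$ has advantage at most*

$$\min\Big\{2\Pi^{1/4}+\frac{n\sqrt\Pi}{s^2},\ \ 2\Pi_1^{1/2}+\frac{2\sqrt{n\Pi_1}}s\Big\}.$$

*Proof.* For Gaussian noise, $h_F(\phi)\le\langle\phi,\hat D_F\rangle_{D_0}^2/(8s^2)$. So Lemma 3.1 applies with $\eta=\lambda/(8s^2)$, where $\lambda$ is the norm of the Gram operator with kernel $\langle F,F'\rangle$ on $L^2(\mathcal G,P_F)$.

If $\mathcal G$ contains all targets, $\lambda$ is at most the Hilbert–Schmidt norm $\sqrt\Pi$. This gives the first bound.

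For the second, let $\mathcal G=\{F:\mathbb E_{F'}|\langle F,F'\rangle|\le\theta\}$. The Schur test gives $\lambda\le\theta$, and Markov's inequality gives $\mathbb P[F\notin\mathcal G]\le\Pi_1/\theta$. Take $\theta=s\sqrt{\Pi_1/n}$. □

## 4 The bounds cannot be improved

### 4.1 Chained parities

Our examples reveal their secret one block at a time, in the spirit of the staircase functions of [2]. For $u,x\in\mathbb F_2^d$, let $\chi_u(x)=(-1)^{u\cdot x}$.

**Definition 4.1** (Chained parities)**.** *Fix $d,k\ge1$, a probability vector $(w_0,\dots,w_k)$, and $b_0,\dots,b_k\in[0,1]$ with $b_0=0$. The key $a=(a_1,\dots,a_k)$ is uniform in $(\mathbb F_2^d)^k$. An input has three independent parts:*

- *a uniform sign $x_0$;*
- *uniform vectors $x_1,\dots,x_k\in\mathbb F_2^d$;*
- *an index $I\sim w$ and one sign $\omega_a$ for each possible key, these signs being independent with mean $b_I$ given $I$.*

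*The target is $F_a=x_0\,\omega_a\prod_{1\le j\le I}\chi_{a_j}(x_j)$.*

Every target is balanced. If $a\ne a'$ have a longest common prefix of $j$ blocks, then

$$\langle F_a,F_{a'}\rangle=\sum_{i\le j}w_ib_i^2 .\tag{3}$$

Once $a_1,\dots,a_{i-1}$ are known, an algorithm can form the queries

$$\phi_{i,u}=y\,x_0\,1(I=i)\,\chi_u(x_i)\prod_{j<i}\chi_{a_j}(x_j),\qquad D_{F_a}[\phi_{i,u}]=w_ib_i\,1(u=a_i).\tag{4}$$

### 4.2 Matching examples

**Theorem 4.2.** *Let $q\in\{1,2\}$, $\pi\in(0,1]$ and $\tau,s\in(0,1/4)$.*

*(a) If $n\ge C\ln(1/\tau)$, some balanced problem with $\Pi_q\le\pi$ can be learned from $n$ queries to any oracle $\mathcal O^{adv,\tau}$ with advantage $\Omega(\min\{1,\pi^{1/(2q)}+\sqrt{n\pi}/\tau^q\})$.*

*(b) If $n\ge C\ln(1/s)$, some balanced problem with $\Pi_q\le\pi$ can be learned from $n$ queries to $\mathcal O^{stat,s}$ with advantage $\Omega(\min\{1,\pi^{1/(2q)}+\sqrt\pi(\sqrt n/s)^q\})$.*

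*(c) For every integer $N\ge1$, some balanced problem has $\Pi_q=O(\tau^{2q}/N)$ and $ASD\le256N$.*

*Proof.* In (a) and (b) it suffices to attain each of the two terms separately.

The first term needs no queries. Take the uniform prior on $R$ targets $x_0\omega_a$, where the signs $\omega_a$ are independent with mean $b=(\pi/2)^{1/(2q)}$. Then $\Pi_q\le b^{2q}+1/R\le\pi$ for large $R$, and the hypothesis $x_0$ has advantage $b/2$.

For the second term, use Definition 4.1 with $d=8$, $\delta=4^{-k}$, and

$$w_0=2^{-k},\qquad w_i=2^{-i},\quad b_i=4^i\delta\quad(1\le i\le k).$$

The nonzero mean in (4) is $2^i\delta$. By (3),

$$\Pi_q\le256^{-k}+\sum_{j\ge1}256^{-j}\big(\tfrac87\,8^j\delta^2\big)^q\le2\delta^{2q}.$$

Make $N$ mutually orthogonal copies of this class by giving each its own independent sign in place of $x_0$. Give each copy prior mass $\alpha/N$, where

$$\alpha=\min\{1,\sqrt{N\pi/3}\,/\delta^q\}.$$

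Spread the remaining mass evenly over many further targets, each equal to a new independent uniform input sign. With enough of these, the whole problem has $\Pi_q\le3\alpha^2\delta^{2q}/N\le\pi$.

All correlations between targets are nonnegative. So an algorithm has advantage at least $\alpha/4$ if it always outputs some target, and identifies each target in the copies with probability at least $1/2$.

(a) Choose $k\ge1$ with $\delta\in(\tau,4\tau]$, and let $N=\lfloor n/512\rfloor$. The gaps $2^i\delta$ exceed $2\tau$. Thus $256N$ queries of the form (4) identify the copy and $a_1$, and each further block takes 256 queries. The total is at most $256(N+k)\le n$.

(b) Let $N=1$, and choose $k\ge1$ with $128s/\sqrt n\le\delta<512s/\sqrt n$. At stage $i$, repeat each of the 256 queries $\lceil64\,i\,s^2/(4^i\delta^2)\rceil$ times, and select the one with the largest average. The Gaussian tail bound shows that the total error probability is at most $256\sum_{i\ge1}e^{-8i}<1/2$. The number of queries is at most $256k+2^{13}s^2/\delta^2\le n$.

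(c) Take $\delta$ as in (a), and give the $N$ copies all the prior mass. Then $\Pi_q\le2\delta^{2q}/N$. Every target is separated by one of the $256N$ first-stage queries. In any set of targets, one of these queries therefore separates at least a $1/(256N)$ fraction of the mass. □

## 5 Statistical queries on mini-batches

### 5.1 Definition and results

**Definition 5.1.** *Given $\phi:\mathcal Z\to[-1,1]^p$, the oracle $\mathcal O^{p,m,s}$ draws fresh independent $z_1,\dots,z_m\sim D_F$ and returns $\frac1m\sum_i\phi(z_i)+N(0,s^2I_p)$. We write $c=p/(2m^2s^2)$.*

**Theorem 5.2.** *Suppose $\Pi\le\pi\le1$, and an algorithm makes $n$ queries to $\mathcal O^{p,m,s}$.*

*(a) If $c\le1$, its advantage is at most $2\pi^{1/4}+Cnp\sqrt\pi/s^2$.*

*(b) For every $c$ and every $\rho\in[0,1/2]$, its advantage is at most*

$$2\pi^{1/4}+Cnm^2(1+c)^2\ln^2(2/\pi)\cdot\pi^\rho e^{\rho(1+\rho)c}.$$

**Theorem 5.3** (Exact exponent)**.** *Fix $\kappa>0$. Let $\pi\to0$, with $c/\ln(1/\pi)\to\kappa$, $m=\pi^{-o(1)}$ and $p/\ln(1/\pi)\to\infty$. Let $n^*$ be the least number of queries to $\mathcal O^{p,m,s}$ with which some problem with $\Pi\le\pi$ can be learned with advantage $1/4$. Then*

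$$n^*=\pi^{-\mathcal E(\kappa)+o(1)}.$$

The lower bound on $n^*$ follows from Theorem 5.2(b) and (1). We prove Theorem 5.2 in Sections 5.2 and 5.3, and the upper bound on $n^*$ in Section 5.4.

### 5.2 What one noisy sample reveals

Let $z$ have any distribution $\mu$ on a finite set. Let $Y=v(z)+G$, where $G$ is a standard Gaussian vector and $\|v(z)\|^2=2c$ for every $z$. Let $\ell_Y$ be the density, with respect to $\mu$, of the posterior of $z$ given $Y$.

**Lemma 5.4.** *For $\rho\in[0,1]$,*

$$\mathbb E_Y\mathbb E_\mu[\ell_Y^{1+\rho}]\le\Phi_\rho:=C(1+c)^2e^{\rho(1+\rho)c}.$$

*Also, $\mathbb E_Y\mathbb E_\mu[\ell_Y^2]\le e^{19c}$.*

*Proof.* Let $Q$ be the standard Gaussian measure, and define

$$Z_t(y)=\mathbb E_{z\sim\mu}\exp\big(t\langle v(z),y\rangle-t^2c\big).$$

Each $Z_t$ is a probability density with respect to $Q$, and $Y$ has density $Z_1$. Put $t=1+\rho$. Bayes' rule, followed by Jensen's inequality for the measure $Z_t\,dQ$, gives

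$$\mathbb E_Y\mathbb E_\mu[\ell_Y^{t}]=e^{\rho(1+\rho)c}\,\mathbb E_Q[Z_tZ_1^{-\rho}]\le e^{\rho(1+\rho)c}\big(\mathbb E_Q[Z_t/Z_1]\big)^\rho .\tag{5}$$

For $a\notin(0,1)$, convexity gives $\mathbb E_QZ_t^a\le e^{a(a-1)t^2c}$, and likewise for $Z_1$. Since $t\le2$,

$$\mathbb E_Q(Z_t/Z_1)^2\le\big(\mathbb E_QZ_t^4\cdot\mathbb E_QZ_1^{-4}\big)^{1/2}\le e^{34c}.\tag{6}$$

Together with (5), this proves the second claim. For the first, it suffices to show that $\mathbb E_Q[Z_t/Z_1]=O((1+c)^2)$.

Let $Uf(y)=\mathbb Ef\big(y/t+\sqrt{1-t^{-2}}\,G\big)$ be the Ornstein–Uhlenbeck operator. A Gaussian integral gives $UZ_t=Z_1$. In the Hermite basis $U$ is diagonal with nonnegative entries, and it fixes constants. Hence $\langle1_B,U1_B\rangle_Q\ge Q(B)^2$ for every measurable $B$.

For integers $i,j$, consider the cell

$$B=\{e^i\le Z_t<e^{i+1},\ e^j\le Z_1<e^{j+1}\}.$$

Since $Z_t\ge e^i1_B$ everywhere,

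$$e^{j+1}Q(B)\ge\langle1_B,UZ_t\rangle_Q\ge e^i\langle1_B,U1_B\rangle_Q\ge e^iQ(B)^2 .$$

So $Q(B)\le e^{j+1-i}$, and the cell contributes at most $e^2$ to $\mathbb E_Q[Z_t/Z_1]$.

Let $R=\lceil42c\rceil$. The region where $|\ln Z_t|\le R$ and $|\ln Z_1|\le R$ is covered by $(2R+1)^2$ cells. By Markov's inequality with $a=\pm1$, its complement has measure at most $4e^{8c-R}$. By (6) and Cauchy–Schwarz, the complement contributes at most 2. □

For a vector-valued function $f$ of $z$, define $J(f)=\mathbb E\,\|\mathbb E[f(z)\mid Y]\|^2$. Part (a) below uses a truncation familiar from channel resolvability [11].

**Lemma 5.5.** *Let $\rho\in[0,1]$, and suppose $\mathbb E_\mu[ff^\top]\preceq\lambda I$.*

*(a) If $\|f\|^2\le V$ on the support of $\mu$, then $J(f)\le2V^{1-\rho}\lambda^\rho\Phi_\rho$.*

*(b) If $\|f\|\le1$ and $\mathbb E_\mu\|f\|^2\le2^{-l}$ for an integer $l\ge0$, then $J(f)\le4(l+1)2^{-l(1-\rho)}\lambda^\rho\Phi_\rho$.*

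*Proof.* (a) Write $\ell_Y=\ell'+\ell''$, where $\ell'=\ell_Y1(\ell_Y\le V/\lambda)$. Using $\mathbb E_\mu\ell''\le1$, we have

$$\|\mathbb E_\mu f\ell'\|^2\le\lambda\,\mathbb E_\mu(\ell')^2\le V^{1-\rho}\lambda^\rho\,\mathbb E_\mu(\ell')^{1+\rho},$$

$$\|\mathbb E_\mu f\ell''\|^2\le V\,\mathbb E_\mu\ell''\le V^{1-\rho}\lambda^\rho\,\mathbb E_\mu(\ell'')^{1+\rho}.$$

The squared norm of $\mathbb E[f\mid Y]=\mathbb E_\mu f\ell_Y$ is at most twice the sum of the left sides. Average over $Y$ and apply Lemma 5.4.

(b) Put $V_j=2^{j-l}$. Partition the domain into $B_0=\{\|f\|^2\le V_0\}$ and $B_j=\{V_{j-1}<\|f\|^2\le V_j\}$ for $1\le j\le l$. Then $\mu(B_j)V_j\le2^{1-l}$.

By Jensen's inequality, conditioning also on the part containing $z$ can only increase $J$. Conditioned on $B_j$, the second-moment matrix of $f$ has norm at most $\lambda/\mu(B_j)$. Since (a) holds for every input distribution,

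$$J(f)\le\sum_j\mu(B_j)\cdot2V_j^{1-\rho}\Big(\frac\lambda{\mu(B_j)}\Big)^\rho\Phi_\rho=2\lambda^\rho\Phi_\rho\sum_j\big(\mu(B_j)V_j\big)^{1-\rho},$$

where the sums run over parts of positive mass. □

### 5.3 Proof of Theorem 5.2

Fix a query and put $v=\phi/(ms)$, so that $\|v\|^2\le2c$. The answer divided by $s$ is $\sum_iv(z_i)+G$.

We change the samples from $D_0$ to $D_F$ one at a time, as in the hybrid argument of Cheu and Ullman [7]. At each step, the other $m-1$ samples only add an independent vector. Since $\sqrt h$ is a metric and contracts under post-processing, $h_F(\phi)$ is at most $m^2$ times the corresponding value of $h$ for the single observation $Y=v(z)+G$. Appending a coordinate to $v$ can only increase this value, so we may assume $\|v\|^2=2c$.

Take $\mu=D_0$. The likelihood ratio of $Y$ under $D_F$ against $D_0$ is $1+\mathbb E[\hat D_F(z)\mid Y]$. Since $(\sqrt{1+u}-1)^2\le u^2$ for $u\ge-1$,

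$$\mathbb E_Fh_F(\phi)\le\tfrac12m^2J(f),\qquad f(z)=\big(\sqrt{P_F(F)}\,\hat D_F(z)\big)_F .\tag{7}$$

Here $\|f(z)\|=1$ and $\mathbb E_\mu f=0$. The matrix $\Sigma=\mathbb E_\mu[ff^\top]$ satisfies $\operatorname{tr}\Sigma=1$ and $\operatorname{tr}\Sigma^2=\Pi\le\pi$.

For (a), the second claim of Lemma 5.4 gives

$$J(f)\le\|\Sigma\|\cdot\mathbb E_Y\mathbb E_\mu(\ell_Y-1)^2\le\sqrt\pi\,(e^{19c}-1)=O(c\sqrt\pi).$$

For (b), let $f_0$ be the projection of $f$ onto the eigenspaces of $\Sigma$ with eigenvalue at most $2\pi$. For $1\le l\le\log_2(1/\pi)$, let $f_l$ be its projection onto those with eigenvalue in $(2^l\pi,2^{l+1}\pi]$. Then $J(f)=\sum_lJ(f_l)$ and $\|f_l\|\le1$. The two trace bounds give $\mathbb E_\mu\|f_l\|^2\le2^{-l}$. By Lemma 5.5(b) with $\lambda=2^{l+1}\pi$,

$$J(f_l)\le8(l+1)\,2^{-l(1-2\rho)}\,\pi^\rho\Phi_\rho .$$

Since $\rho\le1/2$, summing gives $J(f)=O(\ln^2(2/\pi)\,\pi^\rho\Phi_\rho)$.

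In both cases, substitute into (7) and apply Lemma 3.1 with $\mathcal G$ the set of all targets. □

### 5.4 Attaining the exponent

Let $\mathcal E'(\kappa)=\max_{0\le\rho\le1}(\rho-\rho(1+\rho)\kappa)$. The maximizer is $(1-\kappa)/(2\kappa)$ truncated to $[0,1]$. In particular $\mathcal E'(\kappa)=\mathcal E(\kappa)$ for $\kappa\ge1/2$.

**Lemma 5.6.** *Fix $\kappa'>0$ and $w\in(0,1]$. Let $d\to\infty$ and $M=2^d$, with $c/\ln M\to\kappa'$, $\ln m=o(d)$ and $p/d\to\infty$. Suppose a known set of "eligible" samples has probability $w$. Suppose each eligible sample determines, by a known rule, a pair $(x,y')$ with $x$ uniform in $\mathbb F_2^d$ and $y'=\chi_a(x)\xi$, where $\xi$ is a sign of mean $b>0$ independent of $x$. Then $b^{-2}M^{\mathcal E'(\kappa')+o(1)}$ queries to $\mathcal O^{p,m,s}$ suffice to find $a$ with probability $1-o(1)$.*

*Proof.* Let $\rho$ be the maximizer for $\mathcal E'(\kappa')$. Put $r=\sqrt{2c}$ and $\theta=(1+\rho)r$.

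*The queries.* For each query, draw independent uniform codewords $e_x\in\{\pm p^{-1/2}\}^p$ for $x\in\mathbb F_2^d$. Also mark each $x$ independently with probability $1/(2m)$. A sample is *active* if it is eligible and its $x$ is marked. The query equals $\sqrt p\,y'e_x$ on active samples and zero on all others.

Write $\tilde e_x=\chi_a(x)e_x$, and let $t_x$ be the sum of the signs $\xi$ of the active samples at $x$. The answer divided by $s$ is

$$Y=r\sum_xt_x\tilde e_x+G .$$

Define $\psi(e,Y)=\operatorname{sgn}\langle e,Y\rangle\cdot1\big(|\langle e,Y\rangle|>\theta\|Y\|/\sqrt p\big)$ and $g_x=\psi(\tilde e_x,Y)$. For each $u\in\mathbb F_2^d$ the algorithm computes the score

$$N_u=\sum_x\chi_u(x)\psi(e_x,Y)=\sum_x\chi_{u+a}(x)g_x .$$

The $\tilde e_x$ are again independent and uniform, so $\mathbb Eg_x$ does not depend on $x$. Therefore $\mathbb EN_u=0$ for $u\ne a$.

Call $x$ *idle*, *single* or *multiple* if it carries zero, one or several active samples. Put $\beta=\mathbb E\sum_{x\text{ single}}|g_x|$.

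*The mean of $N_a$.* Condition on which samples are active and on their locations. The vector $Y^x=Y-rt_x\tilde e_x$ is then independent of $(\tilde e_x,t_x)$. The cosine of the angle between $e$ and $Y^x+rte$ is nondecreasing in $t$, and hence so is $\psi(e,Y^x+rte)$. Thus

$$\Psi(t)=\mathbb E\,\psi(\tilde e_x,Y^x+rt\tilde e_x)$$

is nondecreasing. It is odd because $\tilde e_x$ is symmetric. Since $t_x$ stochastically dominates a symmetric variable, $\mathbb Eg_x\ge0$.

For single $x$ we have $\mathbb Eg_x=b\Psi(1)$. The probability that $\psi=-1$ at $t=1$ is at most its value at $t=0$, which is at most $e^{-\theta^2/2}$ by Hoeffding's inequality. So $\Psi(1)\ge\mathbb E|g_x|-2e^{-\theta^2/2}$. Removing the conditioning,

$$\mathbb EN_a\ge b\big(\beta-2me^{-\theta^2/2}\big).\tag{8}$$

*Second moments.* Given everything except the idle codewords, the idle $g_x$ are independent and centered, with variance at most $2e^{-\theta^2/2}$. At most $m$ points are not idle, and the expected number of multiple points is at most $m^2/M$. So for every $u$,

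$$\mathbb EN_u^2\le2Me^{-\theta^2/2}+m\beta+m^3/M .\tag{9}$$

*The size of $\beta$.* For large $d$, the batch has exactly one active sample with probability at least

$$\frac w2\Big(1-m\Big(\frac1M+\frac1{2m}\Big)\Big)\ge\frac w8 .$$

In that case, the component of $Y$ along the transmitted unit vector is $N(r,1)$. Independently, the orthogonal component has squared norm at most $p$ with probability $1/2+o(1)$. If it does, then $g_x\ne0$ as soon as the first component exceeds $\theta(1-\theta^2/p)^{-1/2}=\theta+o(\sqrt d)$. Hence

$$\beta\ge e^{-\rho^2c-o(d)}.$$

*Conclusion.* Since $\theta^2/2-\rho^2c\ge c=\Omega(d)$, (8) gives $\mathbb EN_a\ge b\beta/2$ for large $d$. By (9),

$$\frac{\mathbb EN_u^2}{(\mathbb EN_a)^2}\le b^{-2}M^{o(1)}\Big(M^{1-(1+\rho)^2\kappa'+2\rho^2\kappa'}+M^{\rho^2\kappa'}+M^{2\rho^2\kappa'-1}\Big).$$

We always have $\rho^2\kappa'\le1/3$, so the third exponent is negative. The first two are at most $\mathcal E'(\kappa')$:

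- If $\kappa'\le1/3$, then $\rho=1$. They are $1-2\kappa'=\mathcal E'(\kappa')$ and $\kappa'\le1-2\kappa'$.
- If $1/3\le\kappa'\le1$, then $(1+2\rho)\kappa'=1$. Both equal $\rho^2\kappa'=\mathcal E'(\kappa')$.
- If $\kappa'\ge1$, then $\rho=0$. Both are at most 0.

Repeat the query independently, and take medians of $O(d)$ averages of $b^{-2}M^{\mathcal E'(\kappa')+o(1)}$ scores each. With probability $1-o(1)$, this estimates all $M$ means to within $\mathbb EN_a/3$. The largest estimate then identifies $a$. □

*Proof of the upper bound in Theorem 5.3.* If $\kappa\ge1/2$, take a uniformly random parity on $d=\lceil\log_2(1/\pi)\rceil$ bits. It has $\Pi=2^{-d}\le\pi$, and Lemma 5.6 applies with $b=w=1$ and $\kappa'=\kappa$.

If $\kappa<1/2$, take chained parities with

$$d=\lceil2\kappa\log_2(1/\pi)\rceil,\qquad M=2^d,\qquad k=\lceil1/(2\kappa)\rceil+1,$$

and with $w_i=1/k$ and $b_i=b=(\pi M/2)^{1/4}$ for $1\le i\le k$. For small $\pi$ we have $b\le1$. By (3),

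$$\Pi\le M^{-k}+b^4/M\le\pi .$$

Recover the $k$ blocks in order. At stage $i$, the samples with $I=i$ are eligible, with $x=x_i$ and $y'=yx_0\prod_{j<i}\chi_{a_j}(x_j)$. Lemma 5.6 applies with $\kappa'=1/2$, where $\mathcal E'(1/2)=1/8$. Since $k$ is constant, the whole key is found with probability $1-o(1)$. The number of queries is

$$b^{-2}M^{1/8+o(1)}=\pi^{-1/2}M^{-3/8+o(1)}=\pi^{-(1/2-3\kappa/4)+o(1)}.\qquad\square$$

Ordinary parities would not suffice for $\kappa<1/2$. They have $\|\Sigma\|=\Pi$, so Lemma 5.5(a), (7) and Lemma 3.1 give a lower bound with the strictly larger exponent $\mathcal E'(\kappa)$. Lemma 5.6 matches that bound too.

## 6 Applications to neural networks

In the model of [4], a network with $|E|$ weights is trained for $S$ steps by

$$W^{(t)}=W^{(t-1)}-\frac\gamma m\sum_{i=1}^m\big[\nabla L\big(W^{(t-1)}(X_i^{(t)}),F(X_i^{(t)})\big)\big]_A+N(0,\sigma^2I).$$

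The samples are fresh, and each coordinate of each sample's gradient is clipped to $[-A,A]$. The architecture, the differentiable loss and the initialization are arbitrary but do not depend on $F$. One step is one query to $\mathcal O^{p,m,s}$ with $p=|E|$ and $s=\sigma/(\gamma A)$.

**Population gradients** If the average is replaced by an expectation, training makes $|E|S$ queries to $\mathcal O^{stat,s}$. By Theorem 3.2, the accuracy of the trained network is at most

$$\frac12+\min\Big\{2\Pi^{1/4}+\frac{\gamma^2A^2}{\sigma^2}\Pi^{1/2}|E|S,\ \ 2\Pi_1^{1/2}+\frac{2\gamma A}\sigma\sqrt{\Pi_1|E|S}\Big\}.$$

This answers the closing question of [5]. In its regime $s\le1$, its bounds (8) and (9), proved there only for adversarial noise, hold for statistical noise up to constants. In its bound (8), $|E|S$ can moreover be replaced by $\sqrt{|E|S}$.

**Mini-batch gradients** By Theorem 5.2(a), the bound in terms of $\Pi$ remains true up to a constant for every $m\ge\gamma A\sqrt{|E|}/\sigma$. Unlike in [4], the required batch size does not grow with $S$. For smaller batches, suppose that $\Pi\to0$, $m=\Pi^{-o(1)}$ and

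$$\frac{\gamma^2A^2|E|}{2m^2\sigma^2}=(\kappa+o(1))\ln\frac1\Pi .$$

Then Theorem 5.2(b) shows that constant advantage requires $S\ge\Pi^{-\mathcal E(\kappa)+o(1)}$.

**Can these bounds be improved?** In the parameter ranges of Theorems 4.2 and 5.3, no argument that uses only $\Pi$ (or only $\Pi_1$) and the query description of training can improve the respective rates and exponent. Our matching learners are query algorithms with unrestricted computation, and the examples may have large input alphabets. We do not claim that a particular network attains the bounds.
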